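# Using rooted path systems to prove that clique trees with at least five teeth define facets of the asymmetric traveling salesman polytope

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof that every clique tree with at least five teeth, and hence every clique tree with two or more handles, defines a facet of the asymmetric traveling salesman polytope. The proof compares tours obtained from a single construction. It needs no induction, no lifting theorem and no previously known facet.

## 1 Introduction

A *tour* is a directed Hamilton cycle in the complete digraph on a vertex set $V$. The asymmetric traveling salesman polytope $P$ is the convex hull of the incidence vectors of all tours.

A *clique tree* is a family of subsets of $V$, called cliques and divided into *handles* and *teeth*, such that:

(i) No two handles meet, and no two teeth meet.

(ii) Each handle $H$ meets an odd number $k_H\ge 3$ of teeth.

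(iii) Each tooth contains a vertex lying in no handle.

(iv) The intersection graph of the cliques is a tree.

Carr [1] expresses (iv) as connectedness that is destroyed by deleting any nonempty intersection of a handle and a tooth. The cliques may or may not cover $V$, and their intersections may have any size.

Suppose there are $r$ handles and $s$ teeth, and the tooth $T$ meets $t_T$ handles. Write $E(X)$ for the set of arcs with both ends in $X$. The clique tree inequality of Grötschel and Pulleyblank [2] is

$$\sum_H x(E(H))+\sum_T x(E(T))\le \sum_H|H|+\sum_T(|T|-t_T)-\frac{s+1}{2}. \tag{1}$$

The tree in (iv) has $r+s-1=\sum_H k_H=\sum_T t_T$ edges. Since $k_H\ge3$, this gives $s\ge 2r+1$.

**THEOREM:** *For every clique tree with at least five teeth, (1) defines a facet of $P$. In particular, this holds for every clique tree with two or more handles.*

The result is due to Fischetti, in [3] for general clique trees and in [4] for combs (one handle). Carr [1] found the case of two or more handles independently. Our contribution is the proof.

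## 2 Background for the proof

### 2.1 terminology

We assume $s\ge5$ throughout. A *joint* is a nonempty intersection of a handle and a tooth. A *middle* vertex lies in a handle but in no tooth. An *outer* vertex lies in no handle, and $O$ is the set of outer vertices. Thus $O$ includes the vertices that lie in no clique.

For a function $f$ on the arcs and an arc set $S$, let $f(S)$ be the sum of $f$ over $S$. The *weight* $w(uv)\in\{0,1,2\}$ of an arc is the number of cliques containing both ends. An arc of weight zero is a *jump*. By the edge count above, (1) reads $wx\le\beta$, where

$$\beta=\sum_T(|T|-1)+\sum_H\Big(|H|-\frac{k_H+1}{2}\Big). \tag{2}$$

### 2.2 validity

Validity is known [2]. We include a parity count of the kind customary for combs; see [8] for a general treatment of such inequalities.

**LEMMA 1:** *Every tour has weight at most $\beta$.*

**PROOF:** Suppose the tour induces $\pi_X$ paths on the clique $X$, so that it has $|X|-\pi_X$ arcs in $X$. Call a joint $H\cap T$ *cut off* if the tour has no arc, in either direction, between it and $T\setminus H$. Let $e_X$ be the number of cut-off joints in $X$.

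Each cut-off joint of a tooth $T$ is a union of paths induced on $T$, and $T$ also has an outer vertex. Hence $\pi_T\ge1+e_T$.

Exactly $2\pi_H$ arcs of the tour enter or leave a handle $H$. Each joint of $H$ that is not cut off supplies a different one, so $2\pi_H\ge k_H-e_H$. This gives $\pi_H\ge (k_H+1)/2-e_H$, directly if $e_H\ge1$ and by parity if $e_H=0$.

Add these bounds, use $\sum_T e_T=\sum_H e_H$, and compare with (2). ∎

### 2.3 path systems used in the proof

A *system* is a partition of $V$ into paths, with one-vertex paths allowed. A system or tour is *tight* if its weight is $\beta$. Since $w$ is symmetric, the paths may be oriented as we please. Once they are oriented, a *closing arc* is an arc from the last vertex of one path to the first vertex of another.

By Lemma 1, **joining the paths of a tight system, in any cyclic order and with any orientations, gives a tight tour, and all the added arcs are jumps.**

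Root the tree of cliques at any tooth $R$. Each handle $H$ then has one parent tooth and an even number $k_H-1\ge2$ of child teeth. A *system rooted at $R$* is built as follows.

1. In each tooth choose a *traversal*, meaning a Hamilton path of the tooth on which the vertices of each joint are consecutive. For a tooth other than $R$, one end must lie in its parent handle, and the other end is called *loose*. Both ends of the traversal of $R$ are loose.
2. Pair off the children of each handle $H$ arbitrarily. For each pair, connect the two traversal ends lying in $H$ by a path, called a *link*. The interior vertices of these links are the middle vertices of $H$, distributed and ordered arbitrarily. If the traversal of $R$ has an end in $H$, one middle vertex of $H$ may instead be appended to that end. We use this option only where stated.
3. Make each vertex lying in no clique a one-vertex path.

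The result consists of the *root path* through $R$, one path for each of the $(s-1)/2$ pairs, and the one-vertex paths. So it has **at least three paths**. It induces one path on each tooth and $(k_H+1)/2$ paths on each handle $H$, so it is tight by (2).

A rooted system is *plain* if all ends of its non-root paths are outer. In a plain system we may prescribe any outer vertex of each tooth other than $R$ as its loose end. The traversal of $R$ remains arbitrary.

For example, take the clique tree of [1, Figure 1], with handles $\{1,2,3\},\{4,5,6\}$ and teeth $\{a,1\},\{b,2\},\{c,3,4\},\{d,5\},\{e,6\}$. Here $\beta=8$, and a plain system rooted at $\{a,1\}$ is

$$(a,1),\qquad (b,2,3,4,c),\qquad (d,5,6,e).$$

### 2.4 outline of proof

We follow the standard method of determining all equations that hold on the face [7]. Call a real function $f$ on the arcs *level* if it has the same sum over every tight tour. To *shift* $f$ is to replace $f(uv)$ by $f(uv)+p(u)+q(v)$ for some $p,q:V\to\mathbb R$. This amounts to adding a combination of the degree equations.

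Shifts of a level function are level. So is its *transpose* $uv\mapsto f(vu)$, because the reverse of a tight tour is tight.

Parts I and II prove the following two statements.

**PROPOSITION 1:** *Every level function can be shifted so that it vanishes on all jumps.*

**PROPOSITION 2:** *A level function that vanishes on all jumps is a multiple of $w$.*

**PROOF OF THE THEOREM:** By 2.2 and 2.3, inequality (1) defines a nonempty face of $P$. To see that the face is proper, take a plain system whose root path starts at an outer vertex $c$. Detach $c$, and join the paths into a tour in which $c$ lies between two non-root paths. All added arcs are jumps, so this tour has weight $\beta-1$.

By the two propositions, every equation valid on the face is a combination of the degree equations and $wx=\beta$. Hence the face has dimension $\dim P-1$. ∎

# Part I: first part of proof

## 3 arcs of weight zero

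Let $f$ be level.

### 3.1 needed facts

A tooth is *free* if it meets only one handle. A *cherry* is the union of two free teeth that meet the same handle. These two teeth can be paired in a system rooted at any other tooth.

There are two disjoint cherries. If $r=1$, this follows from $s\ge5$. Otherwise take two handles at maximum distance in the tree. Each of them meets only one tooth that is not free, and so meets at least two free teeth.

Call vertices $u,v$ *parallel on* a set $U\subseteq V\setminus\{u,v\}$ if each of the differences

$$f(uz)-f(vz),\qquad f(zu)-f(zv)$$

is independent of $z\in U$. For fixed $U$ this is an equivalence relation.

**LEMMA 2:** *Let the tooth $T$ meet the handle $H$. Let $c\in T$ be outer, and let $u$ be a vertex of $H\cap T$ or a middle vertex of $H$. Then $u$ and $c$ are parallel on $O\setminus T$.*

**PROOF:** Take a plain system $S$ rooted at $T$ whose root traversal finishes with $c$ followed by the vertices of $H\cap T$. Make $u$ the last vertex of the root path, appending it if it is a middle vertex. Orient the other paths arbitrarily.

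Cut off the part of the root path after $c$ and insert it into an arc of a link of $H$. The cut loses weight one and the insertion gains weight one. So the new system $S'$ is tight, and its paths have the same ends as before, except that $c$ replaces $u$.

Join $S$ and $S'$ into tours using the same cyclic order. If $z$ is the vertex following the root path, then

$$f(uz)-f(cz)=f(S')-f(S).$$

The right side does not depend on the order. Since the orientations were arbitrary, the left side takes equal values at any two ends $z,z'$ of different non-root paths. There are at least two such paths, so it takes one value at all their ends.

Any two vertices of $O\setminus T$ that do not share a tooth are such ends for a suitable $S$. Two that share a tooth can both be compared with an outer vertex of another tooth. So $f(uz)-f(cz)$ is constant on $O\setminus T$. Transposing $f$ gives the other difference. ∎

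**LEMMA 3:** *If $X$ is a tooth or a cherry, then any two vertices of $X$ are parallel on $O\setminus X$.*

**PROOF:** For a tooth this follows from Lemma 2 by transitivity. For a cherry it then suffices to treat two outer vertices $c,d$, one in each of its teeth. Fix a path $Q$ from $c$ to $d$ consisting of traversals of the two teeth and a link through all middle vertices of their handle. Let $\overline Q$ be its reverse.

Let $z,z'\in O\setminus X$ be distinct and not share a tooth. Root at the tooth of $z$, or at any tooth outside $X$ if $z$ lies in none. We can then choose a system containing $Q$ in which $z$ and $z'$ are ends of two different further paths. Take a tight tour containing $z,Q,z'$ consecutively, and reverse $Q$ in it. This gives

$$f(zc)-f(zd)=f(cz')-f(dz')+f(\overline Q)-f(Q).$$

At least three teeth lie outside $X$. So any two choices of $z$ admit a common $z'$, and vice versa. Both differences are therefore constant. ∎

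**LEMMA 4:** *If $f$ vanishes on all but possibly one of the closing arcs of an oriented tight system with at least three paths, then it vanishes on that arc too.*

**PROOF:** Compare a cyclic order that uses the arc with one that does not. ∎

### 3.2 proof of Proposition 1

#### 3.2.1 beginning phase

Fix disjoint cherries $Z,Z'$. Partition the non-middle vertices into *classes*: $Z$, $Z'$, each remaining tooth, and each single vertex lying in no clique. Choose an outer vertex $c_X$ in each class $X$.

By Lemma 3, for $u\in X$ the numbers

$$p(u)=f(c_Xz)-f(uz),\qquad q(u)=f(zc_X)-f(zu)$$

do not depend on $z\in O\setminus X$. Shift $f$ by them, taking $p=q=0$ at middle vertices. Then for distinct classes $X,Y$,

$$f(uv)=F(X,Y)\quad\text{whenever $u\in X$, $v\in Y$, and $u$ or $v$ is outer,} \tag{3}$$

where $F(X,Y)=f(c_Xc_Y)$. A further shift, constant on classes, makes $F(X,Z)=F(Z,X)=0$ for all $X\ne Z$.

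#### 3.2.2 middle phase

Let $X$ be a class other than $Z,Z'$. Choose a plain system $S$ in which both cherries are paired and $X$ is the vertex set of a path. To do so, root at $X$ if it is a tooth, and otherwise at any tooth outside $Z\cup Z'$. Every class contains ends of exactly one path, and (3) applies to every closing arc.

Fix any orientations, and arrange the $\ell\ge2$ paths other than the one through $Z$ in any cyclic order. Let $g_1,\dots,g_\ell$ be the values of $f$ on the closing arcs used. Inserting the path through $Z$ into the $i$th of these arcs gives a tight tour. If $f_0$ is the common value of tight tours, then

$$f_0=f(S)+g_1+\dots+g_\ell-g_i\qquad(i=1,\dots,\ell).$$

So every $g_i$ equals $(f_0-f(S))/(\ell-1)$, whatever the cyclic order. Hence all closing arcs among these $\ell$ paths have the same value, which is $F(X,Z')=F(Z',X)$.

For any further class $Y$, we may orient its path to start in $Y$, or to finish in $Y$. Therefore

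$$F(X,Y)=F(Y,X)=F(X,Z')=F(Z',X).$$

The same holds with $X$ and $Y$ interchanged. So $F$ has a single value $\kappa$ on all pairs of distinct classes other than $Z$.

Now subtract $\kappa$ on every arc, add $\kappa$ on arcs with tail in $Z$, and add $\kappa$ on arcs with head in $Z$. After this shift,

$$f\text{ vanishes on every arc that joins two classes and has an outer end.} \tag{4}$$

#### 3.2.3 ending phase

Three kinds of jump remain.

*Jumps within a cherry.* Let $u,v$ lie in different teeth of a cherry, with $v$ outer. Take a plain system rooted at the tooth of $u$, with the other cherry paired, in which $u$ is last on the root path and $v$ is first on its path. All closing arcs except $uv$ are covered by (4), so $f(uv)=0$ by Lemma 4. Reversing all paths gives $f(vu)=0$.

*Jumps between a middle vertex and an outer vertex.* Let $u$ be a middle vertex of $H$. We now know that $f$ vanishes on jumps within $O$. So by Lemma 2, $f(uz)$ is constant on $O\setminus T$ for each tooth $T$ meeting $H$. Two such sets overlap and cover $O$, so $f(uz)$ is constant on $O$. The same holds for $f(zu)$. A shift at $u$ makes both constants zero and changes no arc already treated.

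Thus $f$ vanishes on every jump with an outer end.

*Jumps $uv$ with $u\in H$ and $v\in H'$ for distinct handles $H,H'$.* By Lemma 4 it suffices to find a tight system with at least three paths, in which $u$ and $v$ are ends of different paths and all other ends are outer.

Root at the tooth containing $u$ or, if $u$ is a middle vertex, at a tooth that meets $H$ and does not contain $v$. In either case $v$ is not in the root. Let $T'$ be the parent tooth of $H'$. Choose the system so that:

- $u$ is an end of the root path, appended if it is a middle vertex;
- $T'$ has a loose end $j\in H'$, with $j=v$ if $v\in T'$;
- all other ends are outer.

These choices are compatible even if $T'$ is the root, because $H\ne H'$.

If $v=j$ we are done. Otherwise $v$ is a middle vertex of $H'$ or lies in a child of $H'$, so we may arrange that a link of $H'$ contains an edge $vy$. The path containing this link passes through two children of $H'$, and so contains neither $j$ nor $u$. Replace $vy$ by $jy$. Both have weight one, so the result is a tight system with the same number of paths. In it $v$ has replaced $j$ as an end, and $v$ is not on the path of $u$.

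This proves Proposition 1. ∎

# Part II: second part of proof

## 4 arcs of positive weight

Let $f$ be level and vanish on all jumps. By 2.3, $f$ has the same sum over every oriented tight system.

### 4.1 systems used in the second part

Let $H\cap T$ be a joint. Below, $S$ is an oriented system rooted at $T$ whose root path has its last vertex $j$ in $H\cap T$, and $xy$ is an arc on a link of $H$. We may prescribe $x$ to be any vertex of $H\setminus T$. Since $xy$ and $jy$ both have weight one,

$$S_1=S-xy+jy$$

is also a tight system.

### 4.2 proof of Proposition 2

*Arcs of weight one with an end in a joint.* Let $v\in H\cap T$. The arcs of weight one entering $v$ are the arcs $uv$ with $u\in T\setminus H$ and the arcs $xv$ with $x\in H\setminus T$. Given any such $u$ and $x$, choose $S$ with root path $(\dots,u,v,\dots,j)$, where possibly $v=j$. Then $S_1-uv+xv$ is a tight system, whose two altered paths are

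$$(\dots,u)\quad\text{and}\quad(\dots,x,v,\dots,j,y,\dots).$$

Comparing it with $S_1$ gives $f(uv)=f(xv)$. So all arcs of weight one entering $v$ have a common value $\lambda^-(v)$. By transposition, those leaving $v$ have a common value $\lambda^+(v)$.

If $u$ and $v$ lie in different joints of one clique, then $\lambda^+(u)=f(uv)=\lambda^-(v)$. A handle $H$ has at least three joints, so $\lambda^+$ and $\lambda^-$ take one common value $\lambda_H$ on all of them. The same identity gives $\lambda_H=\lambda_{H'}$ when $H$ and $H'$ meet a common tooth. Since the tree is connected, all these values equal a single number $\lambda$.

*Arcs between middle vertices $x,y$ of $H$.* Choose $S$ with $xy$ on a link. Comparing $S$ with $S_1$ gives $f(xy)=f(jy)=\lambda$.

*Arcs between outer vertices $u,v$ of $T$.* Choose the root path $(u,v,\dots,j)$. Replacing it by $(v,\dots,j,u)$ gives $f(uv)=f(ju)=\lambda$.

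Thus $f=\lambda$ on every arc of weight one.

*Arcs of weight two.* Let $u,v\in H\cap T$ be distinct. Choose the root path $(c,\dots,u,v)$ with $c$ outer. Move $v$ to the front and insert the resulting path into $xy$, obtaining

$$(\dots,x,v,c,\dots,u,y,\dots).$$

This removes $uv$ and $xy$, of total weight three, and adds the three arcs $xv,vc,uy$, each of weight one. The new system is tight, so $f(uv)+\lambda=3\lambda$.

Hence $f=\lambda w$, which proves Proposition 2. ∎

# Part III: conclusion

The proof in [1] uses induction on the number of handles and on the number of teeth at a handle. It runs through three lists of at least 29 groups of tours each. It also relies on the dimension formula for $P$, on Fischetti's theorem for combs [4], and on the cloning theorem of Balas and Fischetti [5]. Queyranne and Wang [6] obtain the clique trees that do not cover $V$ from a general composition theorem. As I recall it, Fischetti's original proof [3] is also inductive and builds on [4] and [5], but I have not had its text at hand for comparison.

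The proof above needs none of this machinery. Rooting the tree produces tight tours directly for clique trees of every shape and size, and each coefficient is found by a local change to them. The assumption $s\ge5$ supplies three paths and two disjoint cherries. It cannot simply be dropped, because the three-tooth comb on six vertices does not define a facet (see [1, 4]).

Several ingredients come from earlier work. Carr [1] already reverses and reorders paths of positive-weight arcs, uses two pairs of free teeth, and treats the path through one such pair as a single vertex. The normalization at $Z$ is in the spirit of the Hamilton path approach of [6]. Parallel vertices play a role similar to that of the clones of [5].
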